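# A Short Proof of Soundness and Completeness for Guarded-Action Abstraction in the Situation Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction of an action theory is most useful when it is both sound and complete. The main theorem of Fang et al. (2025) constructs such an abstraction from a flat, complete and executability-preserving refinement mapping. We give a short, self-contained proof of this theorem in corrected form. We first show that a correction is needed, since a two-object domain refutes the printed statement. We then add one condition: an action that disables a predicate fluent must create no new witness for it. With executability preservation taken over all initial states that obey the state constraints, as the original proof requires, the abstraction is sound and complete if and only if this condition holds. Finally, the same argument determines exactly which flat and complete mappings make the construction correct, so no valid instance of the original theorem is lost.

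## Introduction

Abstraction lets an agent reason about a large dynamic system through a smaller one. In generalized planning, for example, a few Boolean and numerical features may describe infinitely many instances at once (Bonet and Geffner 2018).

In reasoning about actions, Banihashemi, De Giacomo, and Lespérance (2017) formalized abstraction as a relation between two basic action theories (BATs) of the situation calculus. A refinement mapping interprets the high-level symbols at the low level. The abstraction is sound and complete when each model of either theory is bisimilar to a model of the other.

Fang et al. (2025) showed how to construct the high-level BAT when high-level actions are refined by guarded actions, and high-level fluents by existential formulas or counting terms. Their Theorem 3 asserts that the construction is correct for flat, complete and executability-preserving mappings. Its proof, the only one we know of, pairs situations that have matching action histories and verifies the pairing by induction. It also depends on two characterization theorems, five lemmas and two propositions.

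We give a shorter proof by pairing situations that have *equal values of the high-level fluents*. At both levels, these values decide which actions are possible and what the next values are. Checking one step therefore yields a bisimulation, and this one relation gives both soundness and completeness. The only auxiliary lemma is the standard construction of a model from an initial state, which we include.

The one-step check also shows that **Theorem 3 is false as printed**. Its proof tacitly assumes that a disabling action creates no new witness. It also applies executability preservation to structures that may violate the initial knowledge base. We state these two assumptions precisely and prove that, for flat and complete mappings, they are jointly necessary and sufficient. Our result thus covers every case in which the original theorem holds.

## Preliminaries

This section fixes the notation for action theories, programs and forgetting. The setting is that of Fang et al. (2025), whose results we cite by their numbers in the extended version.

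### Situation Calculus

A BAT (Reiter 2001) consists of the foundational axioms $\Sigma$, unique names axioms for actions, an initial knowledge base (KB), a precondition axiom for each action type, and a successor state axiom (SSA) for each fluent. The right-hand sides of the last two kinds of axioms are uniform in the current situation. For a situation-suppressed formula $\chi$, we write $\chi[s]$ for the formula with $s$ restored.

The low-level BAT $\mathcal D^l$ has a finite set $\mathcal P^l$ of predicate fluents. Its formulas may use the integers, transitive closure, and terms $\#\vec y.\phi$ that count tuples of objects. Its initial KB is $\iota[S_0]$, and its precondition axioms are $Poss(A(\vec x),s)\equiv\Pi_A(\vec x)[s]$. A further axiom $\mathcal D_{fma}$ says that a function $\mu$ injects the objects into a bounded interval of integers, so there are finitely many objects.

The *state constraints* form a situation-suppressed sentence $\kappa$ that holds in every executable situation of every model of $\mathcal D^l$. The formulas $\iota$, $\kappa$, $\Pi_A$ and those in refinement mappings do not mention the sort action.

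A *state* is a structure for the situation-suppressed low-level language that satisfies $\mathcal D_{fma}$. It is *legal* if it satisfies $\kappa$. Each low-level situation $s$ determines a state, and $s\models\chi$ means that $\chi$ holds in that state.

### Golog

We need only one kind of Golog program (Levesque et al. 1997), the *guarded action*
$$\delta=\pi\vec x.\,\psi(\vec x)?;A(\vec x,\vec c).$$
Here $Do(\delta,s,s')$ holds iff there is a binding $\vec e$ of $\vec x$ with $s\models\psi(\vec e)\land\Pi_A(\vec e,\vec c)$ and $s'=do(A(\vec e,\vec c),s)$.

### Forgetting

A structure satisfies $\mathtt{forget}(\mathcal T,\mathcal Q)$ iff it becomes a model of $\mathcal T$ under some interpretation of the symbols in $\mathcal Q$ (Lin and Reiter 1994). We use only this definition, and need no particular syntactic form for the result.

The high-level language below has no object sort. When we forget into it, the object domain and the rigid low-level symbols are therefore chosen along with $\mathcal Q$, as in Fang et al.'s proof of their Proposition 6. A remark in the appendix covers the convention that keeps them fixed.

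## The Abstraction Framework

In this section, we express the framework of Fang et al. in terms of abstract states.

The high-level language has finite sets $\mathcal A^h$ of action constants, $\mathcal P^h$ of predicate fluents and $\mathcal F^h$ of integer-valued fluents. Each fluent has a situation as its only argument. An *abstract state* assigns a truth value to each $P\in\mathcal P^h$ and an integer to each $f\in\mathcal F^h$.

**Definition 1.** A *flat refinement mapping* $m$ assigns

- a closed guarded action $m(\alpha)$ to each $\alpha\in\mathcal A^h$;
- a low-level sentence $m(P)=\exists\vec y.\phi_P(\vec y)$ to each $P\in\mathcal P^h$;
- a closed low-level term $m(f)=\#\vec y.\phi_f(\vec y)$ to each $f\in\mathcal F^h$.

For a high-level situation $t$, let $[t]$ be the abstract state given by its fluent values. For a state or low-level situation $w$, let $[w]$ be the abstract state given by the values of $m(P)$ and $m(f)$ in $w$. Thus $[t]=[s]$ is what Fang et al. call $m$-isomorphism.

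Let $\Psi_m$ be the conjunction of all formulas $P\equiv m(P)$ and $f=m(f)$. For a low-level situation-suppressed sentence $\chi$, put
$$\mathrm{Img}(\chi)=\mathtt{forget}(\chi\land\mathcal D_{fma}\land\Psi_m,\ \mathcal P^l\cup\{\mu\}).$$
A model of $\chi\land\mathcal D_{fma}\land\Psi_m$ is just a state $w\models\chi$ together with the values $[w]$ for the high-level fluents. Hence, for every abstract state $u$,
$$u\models\mathrm{Img}(\chi)\quad\text{iff}\quad u=[w]\text{ for some state }w\models\chi. \tag{1}$$

At the low level, $s\xrightarrow{\alpha}s'$ means $Do(m(\alpha),s,s')$. At the high level, $t\xrightarrow{\alpha}t'$ means $Poss(\alpha,t)\land t'=do(\alpha,t)$. In both cases we speak of an *$\alpha$-step* and an *$\alpha$-successor*.

For $m(\alpha)=\pi\vec x.\,\psi(\vec x)?;A(\vec x,\vec c)$, put $\mathrm{pre}_\alpha=\exists\vec x.\,\psi(\vec x)\land\Pi_A(\vec x,\vec c)$. By the semantics of guarded actions,
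$$s\text{ has an }\alpha\text{-successor}\quad\text{iff}\quad s\models\mathrm{pre}_\alpha. \tag{2}$$
A low-level situation is *$m$-reachable* if finitely many steps lead to it from $S_0$. Such a situation is executable, so in a model of $\mathcal D^l$ its state is legal.

**Definition 2.** A relation $B$ between the situations of a high-level model and those of a low-level model is an *$m$-bisimulation* if the following hold for all $(t,s)\in B$ and $\alpha\in\mathcal A^h$:

- **atom:** $[t]=[s]$;
- **forth:** if $s\xrightarrow{\alpha}s'$, then $t\xrightarrow{\alpha}t'$ for some $t'$ with $(t',s')\in B$;
- **back:** if $t\xrightarrow{\alpha}t'$, then $s\xrightarrow{\alpha}s'$ for some $s'$ with $(t',s')\in B$.

The models are *$m$-bisimilar* if some such $B$ relates their initial situations.

**Definition 3.** A high-level theory $\mathcal D^h$ is a *sound* abstraction of $\mathcal D^l$ relative to $m$ if each model of $\mathcal D^l$ is $m$-bisimilar to some model of $\mathcal D^h$. It is a *complete* abstraction if each model of $\mathcal D^h$ is $m$-bisimilar to some model of $\mathcal D^l$.

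## Correctness of the Computed Abstraction

In this section, we first recall the construction of the high-level theory. We then identify the restrictions it needs and state the main results. The proofs are in the appendix.

### Guarded Actions

For a high-level fluent $g$, let $W_g(s)$ be the set of tuples that satisfy $\phi_g$ in $s$. We call them the *witnesses* of $g$. So $m(P)$ says that $W_P(s)\neq\emptyset$, and $m(f)$ is the size of the finite set $W_f(s)$. Definitions 8–11 of Fang et al. then read as follows.

**Definition 4.** An action $\alpha\in\mathcal A^h$ has a property in the table if the corresponding condition holds for every step $s\xrightarrow{\alpha}s'$ in every model of $\mathcal D^l$. In the first four rows, the variables $\vec y$ of the fluent are among the variables $\vec x$ of $m(\alpha)$, and $\vec d$ is their value under the binding used in the step.

| Property | Condition |
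|---|---|
| $P$-enabling | $\vec d\notin W_P(s)$ and $\vec d\in W_P(s')$ |
| $P$-disabling | $\vec d\in W_P(s)$ and $\vec d\notin W_P(s')$ |
| $f$-incremental | $\vec d\notin W_f(s)$ and $W_f(s')=W_f(s)\cup\{\vec d\}$ |
| $f$-decremental | $\vec d\in W_f(s)$ and $W_f(s')=W_f(s)\setminus\{\vec d\}$ |
| $g$-invariant | $W_g(s')=W_g(s)$ |

Being $P$-disabling also requires $\phi_P$ to be *exclusive*: $|W_P(s)|\le1$ in all executable situations of all models of $\mathcal D^l$. The mapping $m$ is *complete* if every action has one of these properties for every fluent.

Let $m$ be flat and complete. For each fluent $g$, fix disjoint sets $\mathcal A_g^+$ of enabling or incremental actions and $\mathcal A_g^-$ of disabling or decremental actions, such that all other actions are $g$-invariant.

**Definition 5** (Fang et al. 2025). The theory $\mathcal D^h$ consists of $\Sigma$, the unique names axioms, and

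- the initial KB $\mathrm{Img}(\iota)[S_0]$;
- the precondition axioms $Poss(\alpha,s)\equiv\mathrm{Img}(\mathrm{pre}_\alpha\land\kappa)[s]$;
- the following SSAs, where membership abbreviates a disjunction of equalities:

$$P(do(a,s))\equiv a\in\mathcal A_P^+\lor[P(s)\land a\notin\mathcal A_P^-],$$

$$\begin{aligned}f(do(a,s))=y\equiv{}&[y=f(s)+1\land a\in\mathcal A_f^+]\lor[y=f(s)-1\land a\in\mathcal A_f^-]\\&\lor[y=f(s)\land a\notin\mathcal A_f^+\cup\mathcal A_f^-].\end{aligned}$$

Disjointness is left implicit in the original, and assuming it loses nothing. For a predicate fluent, deleting the overlap from $\mathcal A_P^-$ gives an equivalent SSA. For a functional fluent, an overlap would make the SSA unsatisfiable.

Let $T_\alpha$ be the following map on abstract states. It makes $P$ true if $\alpha\in\mathcal A_P^+$ and false if $\alpha\in\mathcal A_P^-$. It adds $1$ to $f$ if $\alpha\in\mathcal A_f^+$ and subtracts $1$ if $\alpha\in\mathcal A_f^-$. It leaves all other values unchanged. The precondition axioms and SSAs say that every situation $r$ of a model of $\mathcal D^h$ obeys two *step laws*, for all $\alpha\in\mathcal A^h$:
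$$r\text{ has an }\alpha\text{-successor}\quad\text{iff}\quad[r]\models\mathrm{Img}(\mathrm{pre}_\alpha\land\kappa); \tag{3}$$
$$r\xrightarrow{\alpha}r'\quad\text{implies}\quad[r']=T_\alpha([r]). \tag{4}$$
The core of our proof is that $m$-reachable low-level situations obey the same two laws.

### Restrictions on the Mapping

Fang et al. call $m$ *executability-preserving* if any two $m$-reachable situations with the same abstract state, taken from two "low-level structures", have $\alpha$-successors for the same actions $\alpha$. The definition does not say which axioms these structures satisfy. In the back step of the proof of their Theorem 3, it is applied to a structure whose initial state is legal but need not satisfy $\iota$.

We accordingly let the structures range over the models of $\mathcal D^l$ *with $\iota[S_0]$ replaced by $\kappa[S_0]$*. Any larger class gives a stronger hypothesis and is covered as well. The smaller class of models of $\mathcal D^l$ is treated by Example 2 and Theorem 1.

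Their Theorem 3 claims that $\mathcal D^h$ is sound and complete whenever $m$ is flat, complete and executability-preserving. The following domain refutes this claim.

**Example 1.** Two players pass a token back and forth. The initial KB says that there are exactly two objects and that exactly one of them satisfies $has$. Let $\kappa=\top$ and
$$Poss(pass(x),s)\equiv has(x,s),\qquad has(y,do(a,s))\equiv\neg has(y,s).$$
Let $m(P)=\exists x.has(x)$ and $m(\alpha)=\pi x.\top?;pass(x)$.

Exactly one player has the token in each situation, so $has(x)$ is exclusive. Passing removes the token from its holder, so $\alpha$ is $P$-disabling, and it is neither $P$-enabling nor $P$-invariant. Hence $m$ is flat and complete. It is executability-preserving because $\mathrm{pre}_\alpha$ is equivalent to $m(P)$.

However, $\mathcal D^h$ entails $\neg P(do(\alpha,S_0))$, while the low-level $S_0$ has an $\alpha$-successor that satisfies $m(P)$. No pair of models is $m$-bisimilar. Both theories have models (Lemma 1 in the appendix), so $\mathcal D^h$ is neither sound nor complete. ∎

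The original proof infers from exclusivity that removing the witness of $P$ leaves no witness. This overlooks a witness created by the same step, which the next condition rules out.

**Definition 6.** The mapping $m$ is *transfer-free* if $W_P(s')\subseteq W_P(s)$ whenever $P\in\mathcal P^h$, $\alpha\in\mathcal A_P^-$, and $s\xrightarrow{\alpha}s'$ with $s$ an $m$-reachable situation of a model of $\mathcal D^l$.

The blocks world mapping of Fang et al. is transfer-free: its only disabling action is refined by $putdown(x)$, which never makes $holding(y)$ true.

We next isolate the part of executability preservation that the construction needs.

**Definition 7.** The mapping $m$ is *executability-reflecting* if the following holds for every $\alpha\in\mathcal A^h$ and every $m$-reachable situation $s$ of a model of $\mathcal D^l$: if some legal state $w$ with $[w]=[s]$ satisfies $\mathrm{pre}_\alpha$, then so does $s$.

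**Proposition 1.** *A flat mapping $m$ is executability-reflecting in each of these cases:*

1. *$m$ is executability-preserving;*
2. *each $\mathrm{pre}_\alpha$ is equivalent, over legal states, to a Boolean combination of the sentences $\exists\vec y.\phi_g(\vec y)$.*

The second case includes the propositional $\exists$-definable mappings on which Fang et al. base their syntactic method. By contrast, preservation among the models of $\mathcal D^l$ alone, the reading used in the proof of their Proposition 8, is not enough.

**Example 2.** Let $open(x)$ be initially false of all objects and unchanged by all actions. Let $\kappa=\top$ and $Poss(enter(x),s)\equiv open(x,s)$. Put $m(P)=\exists x.\,x=x$ and $m(\alpha)=\pi x.\top?;enter(x)$.

Models of $\mathcal D^l$ have no $\alpha$-steps. So $m$ is flat, complete and transfer-free, and it preserves executability among those models. But a state with an open object is legal and satisfies $\mathrm{pre}_\alpha$. By (1), $\mathcal D^h\models Poss(\alpha,S_0)$, and the back condition fails for every pair of models. ∎

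Examples 1 and 2 show the only two ways in which the construction can fail.

**Theorem 1.** *Let $m$ be flat and complete, and let $\mathcal D^h$ be as in Definition 5. The following are equivalent:*

1. *$m$ is transfer-free and executability-reflecting;*
2. *$\mathcal D^h$ is a sound and complete abstraction of $\mathcal D^l$ relative to $m$;*
3. *$\mathcal D^h$ is a sound abstraction of $\mathcal D^l$ relative to $m$.*

Together with Proposition 1, this gives the corrected form of Fang et al.'s Theorem 3.

**Theorem 2.** *Let $m$ be flat, complete and executability-preserving (over all legal initial states, as above). Then $\mathcal D^h$ is a sound and complete abstraction of $\mathcal D^l$ relative to $m$ if and only if $m$ is transfer-free.*

In particular, under this reading the original theorem can be repaired by changing one word. Replace "alternately" by "singly" in Fang et al.'s definition of $P$-disabling. The definition then requires $W_P(s')=W_P(s)\setminus\{\vec d\}$, so transfer-freeness is automatic.

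## Related Work

The construction studied here, the classification of effects and the notion of being in the same abstract state are due to Fang et al. (2025). Their framework extends that of Banihashemi, De Giacomo, and Lespérance (2017, 2025), who characterize soundness by conditions on the initial KB, the preconditions and the effects. Laws (3) and (4) are semantic counterparts of the last two conditions, although we do not invoke that characterization. Luo et al. (2020) showed that sound and complete abstractions can be obtained by forgetting. Our Lemma 1 is the model construction behind the relative satisfiability theorem of Pirri and Reiter (1999), which Fang et al. also use.

The idea that a step-preserving and step-reflecting map induces a bisimulation is standard. It appears in modal logic as the notion of bounded morphism (Blackburn, de Rijke, and Venema 2001). In generalized planning, Bonet and Geffner (2018) use feature valuations as abstract states, and Drexler et al. (2024) obtain bisimulations from faithful equivalences on states. Dong et al. (2025) construct sound and complete counter abstractions for proper baggable domains. What we add is the application of this standard idea to Fang et al.'s construction, the two counterexamples, and the exact conditions of Theorem 1.

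## Conclusions and Future Work

For flat and complete mappings, we have shown that Fang et al.'s abstraction is sound and complete exactly when the mapping is transfer-free and executability-reflecting. The proof checks that the two levels obey the same step laws and have the same initial abstract states.

Two questions remain. (1) For which classes of low-level theories can the two conditions be checked automatically? (2) Which refinements beyond guarded actions have update maps $T_\alpha$ that can be read off syntactically?

## Appendix: Supplemental Proofs

**Lemma 1.** *Every state is the state at $S_0$ of a structure that satisfies all axioms of $\mathcal D^l$, except possibly the initial KB. The same holds for abstract states and $\mathcal D^h$.*

*Proof.* Keep the domains and rigid symbols of the given state. Take as actions the formal expressions $A(\vec e)$, where $A$ is an action type and $\vec e$ is a tuple of domain elements. At the high level, take the constants in $\mathcal A^h$. Take as situations the finite sequences of actions, with $S_0$ the empty sequence, $do$ appending an action, and $\sqsubseteq$ the prefix order. Then $\Sigma$ and the unique names axioms hold.

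Interpret the fluents at $S_0$ by the given state. Define them at $do(a,s)$ recursively by the right-hand sides of the SSAs, which refer to no situation but $s$. At the high level this means applying $T_a$. Finally, define $Poss$ by the right-hand sides of the precondition axioms. ∎

**Proof of Proposition 1.** Let $s$ be $m$-reachable in a model of $\mathcal D^l$, and let $w$ be a legal state with $[w]=[s]$ and $w\models\mathrm{pre}_\alpha$.

1. By Lemma 1, $w$ is the state at $S_0$ of a structure that satisfies $\mathcal D^l$ with $\kappa[S_0]$ in place of $\iota[S_0]$. The model containing $s$ satisfies this theory too. Since $S_0$ is $m$-reachable, executability preservation and (2) give $s\models\mathrm{pre}_\alpha$.

2. The abstract state determines each sentence $\exists\vec y.\phi_g(\vec y)$, which holds iff $g$ is true or positive. Both $w$ and the state of $s$ are legal, so they agree on $\mathrm{pre}_\alpha$. ∎

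**Proof of Theorem 1.**

**(1 ⇒ 2).** *Step laws.* Let $s$ be $m$-reachable in a model of $\mathcal D^l$. We show that $s$ obeys (3) and (4).

If $s\models\mathrm{pre}_\alpha$, then $s\models\mathrm{pre}_\alpha\land\kappa$, so $[s]\models\mathrm{Img}(\mathrm{pre}_\alpha\land\kappa)$ by (1). The converse is, by (1), exactly executability reflection. With (2), this gives (3).

For (4), let $s\xrightarrow{\alpha}s'$ and consider each fluent.

- If $\alpha\in\mathcal A_P^+$, then $\vec d\in W_P(s')$, so $m(P)$ holds in $s'$.
- If $\alpha\in\mathcal A_P^-$, then $W_P(s)=\{\vec d\}$ by exclusivity, since $s$ is executable. By transfer-freeness, $W_P(s')\subseteq\{\vec d\}$. As $\vec d\notin W_P(s')$, the sentence $m(P)$ fails in $s'$.
- If $\alpha\in\mathcal A_f^+$ or $\alpha\in\mathcal A_f^-$, then the finite set $W_f$ gains or loses exactly one element, respectively.
- Otherwise the witness set is unchanged, and so is the value.

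Hence $[s']=T_\alpha([s])$.

*Bisimulation.* Take any models of $\mathcal D^h$ and $\mathcal D^l$, and put
$$B=\{(t,s)\mid s\text{ is }m\text{-reachable and }[t]=[s]\}.$$
The atom condition holds by definition. Let $(t,s)\in B$, so that both $t$ and $s$ obey the step laws. By (3), one has an $\alpha$-successor iff the other does. For any such successors $t'$ and $s'$, the situation $s'$ is $m$-reachable, and (4) gives
$$[t']=T_\alpha([t])=T_\alpha([s])=[s'].$$
So $(t',s')\in B$, which proves both forth and back. Thus the two models are $m$-bisimilar whenever they have the same initial abstract state.

*Initial states.* By Lemma 1, the initial abstract states of the models of $\mathcal D^l$ form the set $\{[w]\mid w\text{ is a state and }w\models\iota\}$. By Lemma 1 and (1), those of the models of $\mathcal D^h$ form the same set. Every model of either theory therefore has an $m$-bisimilar model of the other.

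**(2 ⇒ 3).** This is immediate.

**(3 ⇒ 1).** Let $s$ be $m$-reachable in a model of $\mathcal D^l$. Soundness supplies a model of $\mathcal D^h$ and an $m$-bisimulation $B$ that relates the initial situations. Applying forth along the steps from $S_0$ to $s$ gives $t$ with $(t,s)\in B$, and so $[t]=[s]$.

Suppose a legal state $w$ with $[w]=[s]$ satisfies $\mathrm{pre}_\alpha$. Then $t$ has an $\alpha$-successor by (1) and (3). By back and (2), $s\models\mathrm{pre}_\alpha$. Hence $m$ is executability-reflecting.

Suppose $\alpha\in\mathcal A_P^-$ and $s\xrightarrow{\alpha}s'$. By forth, atom and (4) for $t$, we have $[s']=T_\alpha([t])$, in which $P$ is false. So $W_P(s')=\emptyset$, and $m$ is transfer-free. ∎

**Proof of Theorem 2.** By Proposition 1, $m$ is executability-reflecting. Now apply Theorem 1. ∎

**Remark.** One may instead let high-level structures carry the object domain and the rigid low-level symbols other than $\mu$, and keep these fixed during forgetting. Theorem 2 holds under that convention too. For sufficiency, include these data in $[\,\cdot\,]$ and let $T_\alpha$ leave them unchanged. Equation (1) still holds, and equality of the enlarged abstract states implies equality of the original ones, so the same proof applies. The necessity of transfer-freeness does not involve forgetting.
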